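\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A short existence proof for \\ dynamical dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{dynamical dimension reduction} (DDR) model of Yoon and Osting is trained by an ODE-constrained optimization problem, and their main theorem says that this problem has a minimizer. We give a short, self-contained proof. The dictionary that defines the vector field is replaced by a globally Lipschitz one, which makes the objective a continuous function on a compact set of matrices. The Cauchy--Schwarz inequality then shows that the replacement changes nothing for parameters that do at least as well as PCA. No minimizing sequence, Gronwall estimate, or Arzel\`a--Ascoli argument is needed. The proof covers every locally Lipschitz dictionary and also shows that training is stable under perturbation of the data. We make explicit a hypothesis that the original proof uses tacitly, and show by example that it cannot be omitted.
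\end{abstract}

\maketitle

\section{Introduction}
Many methods in machine learning transform data by the flow of an ordinary differential equation (ODE) and choose the vector field by minimizing a loss. In the DDR model of Yoon and Osting \cite{YO}, the vector field is a linear combination of fixed dictionary functions, and the loss rewards flows that bring the data near a low-dimensional subspace using little kinetic energy. The zero vector field gives back principal component analysis (PCA). Nonlinear dictionaries can do better, but their trajectories may blow up, so it is not evident that an optimal flow exists.

That one does exist is the main theorem of \cite{YO}, stated there as Theorem 3.8. Our \emph{goal} is to reduce this theorem to the fact that a continuous function on a compact subset of Euclidean space has a minimum. A small example shows both the obstacle and the way around it.

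\subsubsection*{Motivating example}
Take the points $x_1=(2,0)$ and $x_2=(0,1)$ in the $(u,v)$-plane, and let them move for unit time under
\[
\dot u=\beta_1v^3,\qquad \dot v=\beta_2v^3 .
\]
Let the loss be the mean squared final distance to a chosen line through the origin, plus the mean kinetic energy. The point $x_1$ is at rest, while the height of $x_2$ is $v(t)=(1-2\beta_2t)^{-1/2}$. The loss is therefore defined only for $\beta_2<\frac12$, and a bound on $\|\beta\|$ does not make the feasible set compact.

However, $\beta=0$ and the horizontal axis already give the loss $\frac12$. To leave the strip $|v|\le2$, the point $x_2$ must travel a distance greater than $1$, and the energy for this alone makes the loss exceed $\frac12$. So the values of $v^3$ outside the strip are irrelevant, and we may freeze them at $\pm8$. Then nothing blows up, and the loss is continuous in all of its parameters.

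\subsubsection*{Our framework}
The general proof has the same two steps.
\begin{enumerate}
\item Keep the dictionary on a compact set around the data, and extend it from there to a globally Lipschitz one. The new objective $\tilde J$ is continuous on a compact set.
\item Observe that $\tilde J$ and the original objective $J$ agree wherever either of them is at most the PCA error. They therefore have the same minimizers.
\end{enumerate}

\subsubsection*{Overview of results}
Section~\ref{s:background} reviews earlier work and proves the one fact about ODEs that we need. Section~\ref{s:main} states and proves the existence theorem (Theorem~\ref{t:main}). The proof uses no result from \cite{YO}.

One point about the statement needs care. In \cite[Assumption 3.2]{YO}, the dictionary is Lipschitz on a compact set $K$ containing the data, but the proof applies the Lipschitz bound along trajectories, which may leave $K$. We state explicitly that $K$ must be large enough. This is no restriction for locally Lipschitz dictionaries, which include all those used in \cite{YO}. The other natural reading, in which trajectories are required to stay in $K$, is covered by Remark~\ref{r:confined}. With neither condition the statement is false (Theorem~\ref{t:example}).

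Section~\ref{s:properties} contains this counterexample and a stability result (Theorem~\ref{t:stable}); neither is needed for the existence proof. Section~\ref{s:disc} is a brief discussion.

\section{Background and related work}\label{s:background}
We describe the original proof and the sources of our method, and then recall Picard's theorem in a convenient form.

\subsection{The original proof}
The only earlier proof of the theorem that we know is the one in \cite[Section 3.3]{YO}, whose arXiv numbering we follow. It has five parts: a bound on trajectories of bounded energy (Lemma 3.4), a Gronwall estimate for their dependence on the coefficients (Lemma 3.5), a continuity estimate for the objective (Theorem 3.6), compactness of a restricted feasible set via the Arzel\`a--Ascoli theorem (Theorem 3.7), and a minimizing sequence (Theorem 3.8). We keep the idea of the first part, namely that comparison with PCA bounds the energy and hence the trajectories. The remaining parts are replaced by Picard's theorem, a form of which is already needed to set up the model \cite[Theorem 3.1]{YO}.

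\subsection{Existence results for learned dynamics}
The DDR model combines the dictionaries of equation discovery \cite{BPK} with the kinetic regularization of \cite{Finlay}. Isobe and Okumura \cite[Theorem 1.5]{IO} prove existence for a kinetically regularized problem with time-dependent coefficients and globally Lipschitz features, using the direct method. Otto, Padovan, and Rowley \cite[Section 3]{OPR} allow blow-up in a model reduction problem. They show that the feasible set is open and that trajectories become unbounded near its boundary, and they assume that the cost then diverges. When the state is known to depend continuously on a parameter ranging over a compact set, existence is immediate; see, for example, \cite[Theorem 3.8]{LN}. We reduce the DDR problem to that case.

\subsection{Modifying a vector field}
Cutting off a vector field is a classical device in optimal control. For instance, it is used to apply Filippov's existence theorem when the attainable set is bounded a priori \cite[Section 3.2]{Sachkov}. Here the attainable set may be unbounded, and we use only a bound for trajectories of low cost. For the modification we use McShane's formula \cite{McShane}. If $\xi$ is $\mathcal L$-Lipschitz on a nonempty compact set $K\subset\mathbb R^d$, put
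\begin{equation}\label{e:ext}
\tilde\xi(z):=\min_{y\in K}\big\{\xi(y)+\mathcal L\|z-y\|\big\},\qquad z\in\mathbb R^d .
\end{equation}
As a minimum of $\mathcal L$-Lipschitz functions, $\tilde\xi$ is $\mathcal L$-Lipschitz on $\mathbb R^d$. It equals $\xi$ on $K$, since for $z\in K$ the minimum is attained at $y=z$.

\subsection{Picard's theorem with parameters}
Fix $T,b>0$ and let $\mathcal B:=\{\beta\in\mathbb R^{d\times d_n}\colon\|\beta\|_2\le b\}$. Solutions of ODEs are understood to be $C^1$. The following lemma is standard, and we include its proof, with Bielecki's weighted norm \cite{Bielecki}, for completeness.

\begin{lem}\label{l:picard}
Let $F\colon\mathbb R^d\to\mathbb R^{d_n}$ be Lipschitz and let $K\subset\mathbb R^d$ be compact. There is a continuous map $\psi\colon[0,T]\times\mathcal B\times K\to\mathbb R^d$ such that, on each interval $[0,\tau]\subset[0,T]$, the function $\psi(\cdot,\beta,x)$ is the unique solution of $\dot h=\beta F(h)$, $h(0)=x$.
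\end{lem}
\begin{proof}
Let $L>0$ be a Lipschitz constant for $F$. The continuous maps $f\colon[0,T]\times\mathcal B\times K\to\mathbb R^d$ form a Banach space with norm $|f|:=\max e^{-2bLt}\|f(t,\beta,x)\|$. The operator
$(\Gamma f)(t,\beta,x):=x+\int_0^t\beta F(f(s,\beta,x))\,ds$
maps this space to itself, and
\[
\|(\Gamma f-\Gamma g)(t,\beta,x)\|\le bL\,|f-g|\int_0^te^{2bLs}\,ds\le\tfrac12e^{2bLt}\,|f-g| .
\]
So $\Gamma$ is a contraction, and we let $\psi$ be its fixed point. The same estimate on $[0,\tau]$, with $\beta$ and $x$ fixed, gives uniqueness.
\end{proof}

\section{Dynamical dimension reduction}\label{s:main}
We recall the model in Section~\ref{s:model} and prove that it has a minimizer in Section~\ref{s:existence}.

\subsection{The model}\label{s:model}
We are given data $x_i\in\mathbb R^d$, $i\in[N]$, a dictionary $\Xi=(\xi_1,\dots,\xi_{d_n})\colon\mathbb R^d\to\mathbb R^{d_n}$, a target dimension $1\le k\le d$, and constants $T,b,\mu>0$. A coefficient matrix $\beta$ moves the data according to
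\begin{equation}\label{e:ode}
\dot h_i=\beta\,\Xi(h_i),\qquad h_i(0)=x_i,\qquad i\in[N].
\end{equation}
The feasible coefficients and projections are
\begin{align*}
\mathcal B_1&:=\{\beta\in\mathcal B\colon\text{for each $i$, \eqref{e:ode} has exactly one solution on $[0,T]$}\},\\
\mathcal O_k&:=\{Q\in\mathbb R^{k\times d}\colon QQ^\ast=I_k\}.
\end{align*}
The sets $\mathcal B$ and $\mathcal O_k$ are closed and bounded, hence compact. The set $\mathcal B_1$ need not be closed.

\subsubsection*{Optimization formulation}
The DDR problem is to minimize
\begin{equation}\label{e:J}
J(\beta,Q):=\frac1N\sum_{i\in[N]}\left(\|h_i(T)-Q^\ast Qh_i(T)\|^2+\mu\int_0^T\|\beta\,\Xi(h_i(t))\|^2\,dt\right)
\end{equation}
over $\mathcal B_1\times\mathcal O_k$. At $\beta=0$ the data do not move, whatever the dictionary. Let $Q_0$ be a PCA projection and let
\[
J_0:=J(0,Q_0)=\frac1N\sum_{i\in[N]}\|x_i-Q_0^\ast Q_0x_i\|^2
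\]
be its error.

\begin{assum}\label{a:main}
There are a compact set $K\subset\mathbb R^d$ and a number $r>0$ with $r^2\ge NTJ_0/\mu$ such that
\begin{enumerate}
\item each $\xi_\ell$ is Lipschitz on $K$;
\item $K$ contains the closed ball of radius $r$ about each $x_i$.
\end{enumerate}
\end{assum}

Nothing is assumed about $\Xi$ outside $K$. Item (2) is the condition left implicit in \cite{YO}. These balls are the region in which the energy bound places the trajectories, and \cite[Lemma 3.5]{YO} applies the Lipschitz bound along those trajectories. Since $K$ does not appear in the optimization problem, every locally Lipschitz dictionary satisfies Assumption~\ref{a:main} for all data: take $K$ to be a large ball.

\subsection{Existence of a minimizer}\label{s:existence}
Extend each $\xi_\ell$ from $K$ by \eqref{e:ext}. This gives a globally Lipschitz dictionary $\tilde\Xi$ with $\tilde\Xi=\Xi$ on $K$. The \emph{extended system} and the objective $\tilde J$ are defined by \eqref{e:ode} and \eqref{e:J} with $\tilde\Xi$ in place of $\Xi$. By Lemma~\ref{l:picard}, the extended system has unique solutions for all $\beta\in\mathcal B$, and they are jointly continuous in $(t,\beta)$. Hence \emph{$\tilde J$ is defined and continuous on the whole compact set $\mathcal B\times\mathcal O_k$.}

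\begin{lem}\label{l:agree}
Let $(\beta,Q)\in\mathcal B\times\mathcal O_k$. If either $J(\beta,Q)$ or $\tilde J(\beta,Q)$ is defined and at most $J_0$, then $\beta\in\mathcal B_1$ and $J(\beta,Q)=\tilde J(\beta,Q)$. Moreover, $\|h_i(t)-x_i\|\le r$ for all $i\in[N]$ and $t\in[0,T]$.
\end{lem}
\begin{proof}
Let $h_i$ be the trajectories of the system whose objective is at most $J_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\|h_i(t)-x_i\|^2\le t\int_0^T\|\dot h_i\|^2\,ds\le\frac{tNJ_0}{\mu}\le\frac tT\,r^2 .
\end{equation}
Thus $h_i$ stays in $K$ and solves both systems. Any solution of \eqref{e:ode} from $x_i$ also solves the extended system, and so equals $h_i$, up to the first time its distance from $x_i$ is $r$. By \eqref{e:cs}, that cannot happen before time $T$. So $h_i$ is the only solution of either system. Hence $\beta\in\mathcal B_1$, and the two objectives are equal.
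\end{proof}

\begin{thm}[{\cite[Theorem 3.8]{YO}}]\label{t:main}
Under Assumption~\ref{a:main}, $J$ attains its infimum over $\mathcal B_1\times\mathcal O_k$. The trajectories of any minimizer satisfy $\|h_i(t)\|\le H:=r+\max_j\|x_j\|$ on $[0,T]$.
\end{thm}
\begin{proof}
Both $J$ and $\tilde J$ take the value $J_0$ at $(0,Q_0)$. By Lemma~\ref{l:agree}, the sets $\{J\le J_0\}$ and $\{\tilde J\le J_0\}$ coincide, and $J=\tilde J$ on them. So $J$ and $\tilde J$ have the same infimum and the same minimizers. Being continuous on a compact set, $\tilde J$ has a minimizer. The bound on the trajectories is the last assertion of Lemma~\ref{l:agree}.
\end{proof}

In the notation of \cite{YO}, the bound says that the minimizer lies in $\mathcal B_2(H)\times\mathcal O_k$, which is the full conclusion stated there.

\begin{rem}\label{r:confined}
Suppose instead that only $K$-valued solutions are admitted in the definition of $\mathcal B_1$. Then a minimizer exists for any compact $K$ that contains the data and on which $\Xi$ is Lipschitz. Indeed, the two systems have the same $K$-valued solutions. So, with $\psi$ given by Lemma~\ref{l:picard} for $F=\tilde\Xi$, the set
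\[
\mathcal B_1=\{\beta\in\mathcal B\colon\psi(t,\beta,x_i)\in K\text{ for all $t$ and $i$}\}
\]
is closed and contains $0$, and $J=\tilde J$ is continuous on $\mathcal B_1\times\mathcal O_k$.
\end{rem}

\section{Properties of the minimization problem}\label{s:properties}
Section~\ref{s:stable} draws a further consequence from the proof, and Section~\ref{s:example} shows why a condition on $K$ is needed.

\subsection{Stability of training}\label{s:stable}
Yoon and Osting raise the problem of showing that training is stable under changes in the data \cite[Section 6]{YO}. A qualitative answer comes at once, because the domain of $\tilde J$ does not depend on the data. The argument is the usual one for Berge's maximum theorem \cite{Berge}.

\begin{thm}\label{t:stable}
Let $\Xi$ be locally Lipschitz, let the data matrices $X_n\in\mathbb R^{d\times N}$ converge to $X$, and let $(\beta_n,Q_n)$ be a minimizer for $X_n$. Then the optimal values for $X_n$ converge to the optimal value for $X$. The sequence $(\beta_n,Q_n)$ has limit points, and each of them is a minimizer for $X$.
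\end{thm}
\begin{proof}
Let $\rho>0$ bound the norms of all the data points involved, so that $J_0\le\rho^2$ for each data set. Then $r=\rho\sqrt{NT/\mu}$ and the closed ball $K$ of radius $\rho+r$ about the origin satisfy Assumption~\ref{a:main} for all of them. As in the proof of Theorem~\ref{t:main}, we may replace $J$ by $\tilde J$. By Lemma~\ref{l:picard}, $\tilde J(\beta,Q;X)$ is continuous on the compact set $\mathcal B\times\mathcal O_k\times K^N$. Therefore $\tilde J(\cdot,\cdot\,;X_n)\to\tilde J(\cdot,\cdot\,;X)$ uniformly on the compact set $\mathcal B\times\mathcal O_k$, and the claims follow.
\end{proof}

\subsection{The role of the set \texorpdfstring{$K$}{K}}\label{s:example}
Item (2) of Assumption~\ref{a:main} cannot simply be deleted, even for continuous dictionaries.

\begin{thm}\label{t:example}
There are data and a continuous dictionary, Lipschitz on a compact neighborhood of the data, for which $J$ does not attain its infimum over $\mathcal B_1\times\mathcal O_k$.
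\end{thm}
\begin{proof}
Let $d=N=3$, $k=T=\mu=1$, and $b\ge3$. Take $x_1=5e_1$, $x_2=4e_2$, and $x_3=4e_3$. Write $s_+=\max\{s,0\}$ and $\phi(s)=\min\{1,(s-1)_+\}$, and set
\[
\xi_1(u,v,w)=\phi(v),\qquad\xi_2(u,v,w)=\phi(w)+\phi(v)\,(3-v)_+\sqrt{(-w)_+}\,.
\]
On the disjoint closed unit balls about $x_1,x_2,x_3$, the dictionary takes the constant values $(0,0)$, $(1,0)$, $(0,1)$. It is therefore Lipschitz on their union.

We first show that $J>\frac{16}3$ on $\mathcal B_1\times\mathcal O_1$. Let $Q=(q_1,q_2,q_3)$ and $P=I-Q^\ast Q$. For a $C^1$ path $h$ with $h(0)=x$ and $h(1)=x+\delta$, expanding the squares gives
\[
\|Ph(1)\|^2+\int_0^1\|\dot h\|^2\,dt=\tfrac12\|Px\|^2+2\big\|P\delta+\tfrac12Px\big\|^2+\|\delta-P\delta\|^2+\int_0^1\|\dot h-\delta\|^2\,dt .
\]
This is at least $\frac12\|Px\|^2$, with equality only for $h(t)=x-\frac t2Px$. Since $\sum_i\|Px_i\|^2=41-9q_1^2\ge32$, we get $J\ge\frac{16}3$. Equality would force $Q=\pm e_1^\ast$, $h_2(t)=(4-2t)e_2$, and $h_3(t)=(4-2t)e_3$. The velocities at $t=0$ would then give $\beta=[\,-2e_2\mid-2e_3\,]$. But this $\beta$ is not in $\mathcal B_1$, because both
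\[
(0,\ 4-2t,\ 0)\qquad\text{and}\qquad\big(0,\ 4-2t,\ -(t-\tfrac12)_+^4\big)
\]
solve \eqref{e:ode} from $x_2$.

Now let $0<\varepsilon<1$ and $\beta_\varepsilon=[\,\varepsilon e_3-2e_2\mid-2e_3\,]$, so that $\|\beta_\varepsilon\|_2<3$. Then \eqref{e:ode} is solved by
\[
h_1(t)=x_1,\qquad h_2(t)=(0,\ 4-2t,\ \varepsilon t),\qquad h_3(t)=(0,\ 0,\ 4-2t).
\]
These paths lie in the open set $\{v<1\}\cup\{v>3\}\cup\{w>0\}$, where the term with the square root vanishes and $\Xi$ is locally Lipschitz. They are thus the only solutions, and $\beta_\varepsilon\in\mathcal B_1$. Finally, $J(\beta_\varepsilon,e_1^\ast)=\frac13(16+2\varepsilon^2)\to\frac{16}3$ as $\varepsilon\to0$.
\end{proof}

\section{Discussion}\label{s:disc}
We have shown that the DDR problem has the same minimizers as a problem with a globally Lipschitz dictionary (Lemma~\ref{l:agree} and Theorem~\ref{t:main}). The tools are classical, and the gain comes from modifying the dictionary before doing anything else. One could instead shorten the direct method of \cite{YO} by passing to the limit in $J$ along convergent trajectories. That route still needs compactness in a space of paths, identification of the limit as a solution, and the uniqueness theorem for ODEs. In ours, no limit of trajectories has to be examined beyond Picard's theorem, and the only compactness is that of a closed, bounded set of matrices.

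Two questions remain. Theorem~\ref{t:stable} gives no rate, and a quantitative version would presumably require a nondegeneracy condition at the minimizers. Also, the radius $r$ grows with $N$, since a single trajectory may use the entire energy budget. Proving consistency as $N\to\infty$ for polynomial dictionaries will therefore need an additional idea.

\end{document}
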